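# Likelihood Maximization on Classical and Quantum Spheres of Amplitudes: Universal Rates and Sharp Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsai reduced maximum likelihood density estimation to a sequence of problems on a Euclidean sphere of amplitudes. He showed that each has a unique solution, which an iteration finds. We extend this theorem to noncommuting matrix windows and to every Schatten $p$-sphere, $1<p<\infty$. An explicit iteration contracts the dual error by the factor $1/p$ at every step, whatever the data. This computes the Petz–Augustin mean at a linear rate for all orders in $(0,1)$, where earlier guarantees required an order above $1/2$. We also make uniqueness quantitative. For scalar windows and observation weights at least $1/M$, the worst componentwise condition number is bounded when $p>2$, asymptotic to $\log M/(2\log\log M)$ when $p=2$, and an explicit power of $M$, up to a factor $M^{o(1)}$, when $p<2$. Finally, we prove that Tsai's outer iteration converges to a global maximum, which he left open.

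**Introduction**

Let $x_1,\dots,x_m$ be observations and let $\varphi_1,\dots,\varphi_n$ be fixed densities, called windows. The unknown density is estimated by $\sum_i c_i\varphi_i$, where the probability vector $c$ maximizes the likelihood.

Tsai [1] writes $c_i=u_iv_i$ with unit vectors $u$ and $v$. For fixed $v$, one must maximize a product of nonnegative linear forms in $u$ over the sphere. The main theorems of [1] say that this problem reduces to a system of quadratic equations, that the system has one positive solution, and that an iteration finds it. No rate is given. Whether the outer iteration, which updates $v$, reaches the global maximum is posed as an open problem.

The sphere problem has also been studied under other names. On the $\ell_p$-sphere it is a Fisher market problem, for which the linear rate $1/p$ is known from Cheung, Cole and Tao [2] and Chu and Li [3]. With matrices in place of vectors, it is the computation of the Petz–Augustin mean of order $1-1/p$. Chu, Tseng and Li [4] obtain the rate $1/(p-1)$ for $p>2$, and show that their iteration can fail to converge for $p\le2$. That range includes the sphere of [1], and we know of no first-order method with a nonasymptotic guarantee in it.

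We prove three theorems, in the order of the construction in [1].

- Theorem 1 settles the open problem of [1].
- Theorem 2, the main result, solves the matrix problem for every $p>1$ at the rate $1/p$.
- Theorem 3 determines the sharp quantitative form of uniqueness.

For $p=2$, the last result concerns the stability of matrix scaling. The earlier stability results known to us assume entries of comparable size or spectral conditions; see, for example, [5], [6]. Ours holds for every nonnegative positive semidefinite matrix with positive diagonal.

**Scalar windows and matrix windows**

Fix $1<p<\infty$ and let $s=p/(p-1)$, so that $(p-1)(s-1)=1$. Give the observations weights $w_j>0$. Unless stated otherwise, $\sum_jw_j=1$.

Let $B_1,\dots,B_m$ be nonzero positive semidefinite $n\times n$ matrices. For $G\succeq0$ write $\|G\|_s=(\operatorname{tr}G^s)^{1/s}$. The problem is to maximize

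$$L(U)=\sum_{j=1}^m w_j\log\operatorname{tr}(B_jU)\quad\text{on}\quad S_p=\{U\succeq0:\operatorname{tr}U^p=1\}.\tag{1}$$

Denote the maximum by $L^*$.

We speak of *scalar windows* when $B_j=\operatorname{diag}(b_{1j},\dots,b_{nj})$. The sphere problem of [1], with the radius normalized to one, is the case $p=2$, $w_j=1/m$, $b_{ij}=v_i\varphi_i(x_j)$.

**Optimization on the compact manifold**

For $\alpha\in(0,\infty)^m$ let

$$G(\alpha)=\sum_j\alpha_jB_j,\qquad U(\alpha)=\left(\frac{G(\alpha)}{\|G(\alpha)\|_s}\right)^{s-1}\in S_p,\tag{2}$$

$$\Lambda(\alpha)=\log\|G(\alpha)\|_s-\sum_jw_j\log\frac{\alpha_j}{w_j}.\tag{3}$$

Up to a change of variables, $\Lambda$ is the dual function of Cheng and Nakiboğlu [7]. Multiplying $\alpha$ by a positive constant changes neither $U(\alpha)$ nor $\Lambda(\alpha)$.

All the matrices $G(\alpha)$ have the same range and are positive definite on it. Hence $\operatorname{tr}G(\alpha)^s$ is smooth and $\operatorname{tr}(B_jU(\alpha))>0$. Consider the system

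$$\alpha_j\operatorname{tr}\big(B_jG(\alpha)^{s-1}\big)=w_j,\qquad j=1,\dots,m.\tag{4}$$

For $p=2$ it reads $\sum_kD_{jk}\alpha_j\alpha_k=w_j$, with $D_{jk}=\operatorname{tr}(B_jB_k)$. Up to scaling, this is the quadratic system of [1].

**Lemma 1.** For every positive $w$, normalized or not, (4) has exactly one positive solution $\alpha^*$. If $\sum_jw_j=1$, then $\|G(\alpha^*)\|_s=1$, the only maximizer of (1) is $U^*=G(\alpha^*)^{s-1}$, and

$$L^*=\Lambda(\alpha^*)=\min_\alpha\Lambda(\alpha).$$

**Proof.** The solutions of (4) are the critical points of

$$\Psi(\alpha)=\frac1s\operatorname{tr}G(\alpha)^s-\sum_jw_j\log\alpha_j.\tag{5}$$

This function is strictly convex. Since $\|G(\alpha)\|_s\ge\max_j\alpha_j\|B_j\|_s$, it tends to infinity both at the boundary of the orthant and at infinity. So it has exactly one critical point.

Now let $\sum_jw_j=1$. Summing (4) gives $\|G(\alpha^*)\|_s=1$. For $U\in S_p$ and $\alpha>0$, the inequalities of Jensen and Hölder give

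$$\sum_jw_j\log\frac{\alpha_j\operatorname{tr}(B_jU)}{w_j}\le\log\operatorname{tr}(G(\alpha)U)\le\log\|G(\alpha)\|_s.$$

This says that $L(U)\le\Lambda(\alpha)$. By (4), equality holds at $(U^*,\alpha^*)$. Any maximizer $U$ therefore satisfies $\operatorname{tr}(G(\alpha^*)U)=1$, and strict convexity of the Schatten $p$-norm forces $U=U^*$. ∎

For scalar windows $U^*$ is diagonal, so (1) is then a problem on the $\ell_p$-sphere.

**Quantum theory approach**

The contraction argument of [4] uses the fact that $G\mapsto G^{s-1}$ preserves the order of matrices. This fails for $s>2$, and at $s=2$ the argument gives no strict contraction. We use a trace inequality instead.

The inequality is a special case of data processing for the sandwiched Rényi divergence [8], [9], and we prove it by Beigi's interpolation method [8]. Its infinitesimal form is Lemma 14 of [3], where it is applied to a different problem, the Petz–Rényi capacity.

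**Lemma 2.** Let $G_j\succeq0$, $G=\sum_jG_j$ and $d_j\ge0$. Then

$$\operatorname{tr}\Big(\sum_jd_jG_j\Big)^s\le\sum_jd_j^s\operatorname{tr}(G_jG^{s-1}).\tag{6}$$

**Proof.** We may restrict to the range of $G$ and, by continuity, assume that all $d_j>0$. Let $T$ be the right side of (6). Put $E_j=G^{-1/2}G_jG^{-1/2}$, so that $\sum_jE_j=I$. Fix a positive definite $X$ with $\operatorname{tr}X^p=1$. The entire function

$$F(z)=\operatorname{tr}\Big[X^{p(1-z)}\,G^{sz/2}\Big(\sum_jd_j^{sz}E_j\Big)G^{sz/2}\Big]$$

is bounded on the strip $0\le\operatorname{Re}z\le1$.

Let $\operatorname{Re}z=0$. Then $G^{sz/2}$ is unitary and $X^{p(1-z)}$ has trace norm one. The middle sum has operator norm at most one, because for all vectors $x,y$,

$$\sum_j|\langle x,E_jy\rangle|\le\sum_j\|E_j^{1/2}x\|\,\|E_j^{1/2}y\|\le\|x\|\,\|y\|.$$

Hence $|F(z)|\le1$.

Let $\operatorname{Re}z=1$. Then $X^{p(1-z)}$ is unitary, and $G^{sz/2}E_jG^{sz/2}$ has trace norm $\operatorname{tr}(G^sE_j)=\operatorname{tr}(G_jG^{s-1})$. Hence $|F(z)|\le T$.

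The three lines theorem gives $\operatorname{tr}(X\sum_jd_jG_j)=F(1/s)\le T^{1/s}$. Taking the supremum over $X$ proves (6). ∎

**The iteration procedures**

We first treat the outer iteration, which uses scalar windows. Let $a_{ij}=\varphi_i(x_j)\ge0$. As in [1], assume that for each $j$ some $a_{ij}$ is positive. Put

$$t_j(c)=\sum_ic_ia_{ij},\qquad \ell(c)=\sum_jw_j\log t_j(c),\qquad g_i(c)=\sum_j\frac{w_ja_{ij}}{t_j(c)}.$$

Let $\ell^*$ be the maximum of $\ell$ over probability vectors. Since $g=\nabla\ell$ and $\sum_ic_ig_i(c)=1$, every maximizer $c^*$ satisfies $g_i(c^*)=1$ whenever $c_i^*>0$.

**Step (i).** *Choose a probability vector $c^0$ with positive entries, and set $k=0$.*

**Step (ii).** *Put $v_i^k=(c_i^k)^{1/s}$. Let $u^k$ maximize $\ell(u_1v_1^k,\dots,u_nv_n^k)$ over $u\ge0$, $\|u\|_p=1$.*

**Step (iii).** *Put $P_k=\sum_iu_i^kv_i^k$ and $c_i^{k+1}=u_i^kv_i^k/P_k$. Increase $k$ and return to Step (ii).*

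For $p=2$ this is the procedure of [1], which is stopped when $1-P_k$ is small. Write $\mathrm{KL}(c\|c')=\sum_ic_i\log(c_i/c_i')$.

**Theorem 1.** The sequence $c^k$ converges to a global maximizer $c^\infty$ of $\ell$. Also $u^k_i\to(c_i^\infty)^{1/p}$ and $v^k_i\to(c_i^\infty)^{1/s}$. For every maximizer $c^*$ and every $k\ge1$,

$$\ell^*-\ell(c^k)\le\frac{(p-1)\,\mathrm{KL}(c^*\|c^0)}{k},\qquad \min_{l<2k}(1-P_l)\le\frac{(p-1)\,\mathrm{KL}(c^*\|c^0)}{k^2}.\tag{7}$$

For the uniform start, $\mathrm{KL}(c^*\|c^0)\le\log n$.

**Proof.** Hölder's inequality gives $P_k\le1$. The vector with entries $(c_i^k)^{1/p}$ is feasible in Step (ii). Therefore

$$\ell(c^{k+1})-\ell(c^k)\ge-\log P_k\ge1-P_k\ge0.\tag{8}$$

In particular all $t_j(c^k)$ stay positive, and Lemma 1 applies in Step (ii) with $b_{ij}=v_i^ka_{ij}$. It gives $\alpha_j^*=w_j/(P_kt_j(c^{k+1}))$, and hence

$$u_i^k=\left(\frac{v_i^kg_i(c^{k+1})}{P_k}\right)^{s-1},\qquad c_i^{k+1}=c_i^k\,g_i(c^{k+1})^{s-1}P_k^{-s}.\tag{9}$$

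Suppose $c_i^*>0$. The numbers $w_ja_{ij}/t_j(c^*)$ then sum to one over $j$. Thus $g_i$ is positive, and $c_i^k>0$ for all $k$. Jensen's inequality gives

$$\log g_i(c)\ge\sum_j\frac{w_ja_{ij}}{t_j(c^*)}\log\frac{t_j(c^*)}{t_j(c)}.$$

Multiplying by $c_i^*$ and summing, we get $\sum_ic_i^*\log g_i(c)\ge\ell^*-\ell(c)$. Together with (9) and $P_k\le1$, this yields

$$\mathrm{KL}(c^*\|c^k)-\mathrm{KL}(c^*\|c^{k+1})\ge(s-1)\big(\ell^*-\ell(c^{k+1})\big).\tag{10}$$

Summing (10) and using monotonicity proves the first bound in (7). Summing (8) from $k$ to $2k-1$ then proves the second.

Let $c^\infty$ be a limit point of $c^k$. It is a maximizer by (7). By (10), $\mathrm{KL}(c^\infty\|c^k)$ is nonincreasing, and it tends to zero along a subsequence. Hence $c^k\to c^\infty$, which also gives the limit of $v^k$. Finally, by (9),

$$(u_i^k)^p=c_i^{k+1}g_i(c^{k+1})\longrightarrow c_i^\infty g_i(c^\infty)=c_i^\infty.\qquad∎$$

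**Remark 1.** *The Jensen step and the potential $\mathrm{KL}(c^*\|\cdot)$ come from the analysis of the EM algorithm [10], [11]. Eggermont [12] studied a related implicit multiplicative method. Identity (9) is what makes these ideas apply to the procedure of [1].*

**The constructive proof and its rate**

We now solve (1) for arbitrary matrix windows. Step (ii) is a special case.

**Step (a).** *Set $\alpha_j^0=w_j/\|B_j\|_s$ and $k=0$.*

**Step (b).** *Compute $U^k=U(\alpha^k)$. Stop if $\Lambda(\alpha^k)-L(U^k)\le\varepsilon$.*

**Step (c).** *Put*

$$\alpha_j^{k+1}=(\alpha_j^k)^{1/p}\left(\frac{w_j}{\operatorname{tr}(B_jU^k)}\right)^{1/s},\tag{11}$$

*increase $k$, and return to Step (b).*

A round needs one weighted sum, one spectral decomposition and $m$ traces. For scalar windows its cost is linear in the size of the data. By Lemma 1, the test in Step (b) certifies that $L^*-L(U^k)\le\varepsilon$.

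**Theorem 2.** Let $1<p<\infty$. From any positive starting vector, the iteration (11) satisfies

$$\Lambda(\alpha^{k+1})-L^*\le\frac1p\big(\Lambda(\alpha^k)-L^*\big),\tag{12}$$

and $U^k\to U^*$. The factor $1/p$ in (12) is best possible. With the start of Step (a),

$$0\le L^*-L(U^k)\le\Lambda(\alpha^k)-L(U^k)\le\frac{\log\min(m,n)}{(p-1)\,p^{k}}.\tag{13}$$

**Proof.** Write $\alpha=\alpha^k$, $G=G(\alpha)$ and $t_j=\operatorname{tr}(B_jU^k)$. Apply Lemma 2 with

$$G_j=\alpha_jB_j,\qquad d_j=\left(\frac{w_j}{\alpha_jt_j}\right)^{1/s}.$$

Then $\sum_jd_jG_j=G(\alpha^{k+1})$ and $\operatorname{tr}(G_jG^{s-1})=\alpha_jt_j\|G\|_s^{s-1}$. So the right side of (6) equals $\|G\|_s^{s-1}$, and

$$\log\|G(\alpha^{k+1})\|_s\le\frac1p\log\|G\|_s.$$

By (11),

$$\log\frac{\alpha_j^{k+1}}{w_j}=\frac1p\log\frac{\alpha_j}{w_j}-\frac1s\log t_j.$$

Substituting both relations into (3), we obtain

$$\Lambda(\alpha^{k+1})\le\frac1p\Lambda(\alpha^k)+\frac1sL(U^k).\tag{14}$$

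Since $L(U^k)\le L^*$, this proves (12). Since $\Lambda(\alpha^{k+1})\ge L^*$, it also shows that every positive $\alpha$ satisfies

$$\Lambda(\alpha)-L(U(\alpha))\le s\big(\Lambda(\alpha)-L^*\big).\tag{15}$$

Thus $L(U^k)\to L^*$. Compactness and uniqueness give $U^k\to U^*$.

It remains to bound the initial error. Let $\Sigma=\sum_jw_j\log\|B_j\|_s$. The triangle inequality gives $\|G(\alpha^0)\|_s\le1$, so $\Lambda(\alpha^0)\le\Sigma$.

Taking $U=n^{-1/p}I$ and using $\operatorname{tr}B_j\ge\|B_j\|_s$, we get $L^*\ge\Sigma-p^{-1}\log n$. Next, apply Lemma 2 at $\alpha^*$ with a single nonzero $d_j$. By (4), it gives $(\alpha_j^*\|B_j\|_s)^s\le w_j$. Hence

$$L^*=\sum_jw_j\log\frac{w_j}{\alpha_j^*}\ge\Sigma+\frac1p\sum_jw_j\log w_j\ge\Sigma-\frac{\log m}{p}.$$

By (12), therefore,

$$\Lambda(\alpha^k)-L^*\le p^{-k-1}\log\min(m,n).\tag{16}$$

Now (15) gives (13). Sharpness is shown in Example 2. ∎

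The Petz–Augustin mean of order $\gamma\in(0,1)$ of density matrices $\rho_1,\dots,\rho_m$ is the density matrix $\sigma$ that minimizes

$$\mathcal F(\sigma)=\frac1{\gamma-1}\sum_jw_j\log\operatorname{tr}(\rho_j^\gamma\sigma^{1-\gamma}).$$

**Corollary 1.** Let $\gamma\in(0,1)$, $p=1/(1-\gamma)$ and $B_j=\rho_j^\gamma$. The states $\sigma_k=(U^k)^p$ satisfy

$$\mathcal F(\sigma_k)-\min\mathcal F\le\frac{(1-\gamma)^{k+1}}{\gamma}\log\min(m,n).$$

**Proof.** We have $\mathcal F(U^p)=-pL(U)$ and $s=1/\gamma$. By (15), $L^*-L(U^k)\le(s-1)(\Lambda(\alpha^k)-L^*)$. Now use $p(s-1)=s$ and (16). ∎

At high accuracy, the coefficient of $\log(1/\varepsilon)$ can be lowered from $s$ to $\sqrt s$. For large $s$ this improves on [2] and [3] even for scalar windows. A bound of the same shape for Lewis weights is due to Song, as reported in [3, Remark 13].

**Corollary 2.** Suppose all $w_j\ge1/M$ and $0<\varepsilon\le1/2$. A vector passing the test of Step (b) can be found with

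$$O\big(s\log(2sM)+\sqrt s\,\log(1/\varepsilon)\big)$$

evaluations of the left side of (4).

**Proof.** Regard $\Psi$ in (5) as a function of $\phi=\log\alpha$, with minimum $\Psi^*$ at $\phi^*$. Let $r_j$ be the left side of (4), and let $H=s^{-1}\operatorname{tr}G^s=s^{-1}\sum_jr_j$. Convexity in $\alpha$ and Lemma 2 give

$$\sum_jr_j(e^{\delta_j}-1)\le H(\phi+\delta)-H(\phi)\le\frac1s\sum_jr_j(e^{s\delta_j}-1).$$

Thus $\operatorname{diag}(r)\preceq\nabla^2\Psi\preceq s\operatorname{diag}(r)$. The choice $\delta_j=s^{-1}\log(w_j/r_j)$ gives

$$\sum_jw_j\Big(\frac{r_j}{w_j}-1-\log\frac{r_j}{w_j}\Big)\le s(\Psi-\Psi^*).$$

It follows that $1/2\le r_j/w_j\le2$ on the convex set $C=\{\Psi-\Psi^*\le1/(6sM)\}$. On $C$, therefore, $\Psi$ is $\frac12$-strongly convex and $2s$-smooth in the norm $(\sum_jw_j\phi_j^2)^{1/2}$. In particular, $C$ contains the ball of radius $R=1/(s\sqrt{6M})$ about $\phi^*$.

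From the definitions, $\Lambda-L^*\le\Psi-\Psi^*$, with equality when $\|G\|_s=1$. By (16), $O(s\log(2sM))$ rounds followed by a rescaling give a point with $\Psi-\Psi^*\le R^2/16$. The ball of radius $R/2$ about this point contains $\phi^*$ and lies in $C$.

For a convex $\mathcal L$-smooth function on a ball, Nesterov's method [13] evaluates gradients only in the ball, and its error after $k$ evaluations is $O(\mathcal L\|\phi^0-\phi^*\|^2/k^2)$. With restarts, it halves $\Psi-\Psi^*$ every $O(\sqrt s)$ evaluations. Continue until $\Psi-\Psi^*\le\varepsilon/s$, and apply (15). ∎

**The unique theorem in sharp form**

Uniqueness says that a vector with zero residual in (4) is the solution. We now ask how far each component can be from the solution when every equation has a small relative error. In this section the windows are scalar, and $w$ need not be normalized.

Call $w$ *$M$-balanced* if $\sum_jw_j\le M\min_jw_j$. Let $K_p(M)$ be the least constant such that

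$$\max_j\Big|\log\frac{\alpha_j}{\alpha_j'}\Big|\le K_p(M)\max_j\Big|\log\frac{w_j}{w_j'}\Big|$$

for all $m$ and $n$, all scalar windows, and all $M$-balanced $w,w'$. Here $\alpha,\alpha'$ are the corresponding solutions of (4).

For example, take equal weights, and suppose that a trial vector satisfies each equation within a factor $e^{\eta}$, where $\eta\le1$. Then each of its components is correct within a factor $\exp(\eta K_p(e^2m))$.

For $0<\omega<1$ let

$$\kappa(\omega)=\max_{t>0}\frac{\sinh^2(\omega t)}{\cosh^2t}.$$

This function is continuous and strictly increasing, with limits $0$ and $1$ at the endpoints. For $1<p<2$, define $\omega_p$ by $\kappa(\omega_p)=p-1$.

**Theorem 3.** For fixed $p$, as $M\to\infty$,

$$K_p(M)=\begin{cases}\dfrac{p-1}{p-2}+o(1),&p>2,\\[2ex] (1+o(1))\dfrac{\log M}{2\log\log M},&p=2,\\[2ex] M^{(1-\omega_p)/2+o(1)},&1<p<2.\end{cases}$$

We first reduce the theorem to a linear problem. Discard the indices $i$ for which all $b_{ij}$ vanish, and put

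$$G_i=\sum_j\alpha_jb_{ij},\qquad\mu_{ij}=\alpha_jb_{ij}G_i^{s-1},\qquad\mu_i=\sum_j\mu_{ij}=G_i^s.$$

Then (4) reads $w_j=\sum_i\mu_{ij}$. Let

$$Q_{jk}=\frac1{w_j}\sum_i\frac{\mu_{ij}\mu_{ik}}{\mu_i},\qquad J=I+(s-1)Q.\tag{17}$$

The matrix $Q$ is stochastic, and $(w_jQ_{jk})$ is symmetric and positive semidefinite.

**Lemma 3.** $K_p(M)$ is at most the supremum of $\|J^{-1}\|_{\infty\to\infty}$ over all systems with $M$-balanced $w$. It is at least the value of this norm for any system with $\sum_jw_j<M\min_jw_j$. Every nonnegative matrix $(\mu_{ij})$ without zero rows or columns arises from some system.

**Proof.** By Lemma 1, the map $\log\alpha\mapsto\log w$ is a bijection of $\mathbb R^m$. Differentiation shows that its Jacobian is $J$, whose eigenvalues are at least one. So the inverse map is smooth, with Jacobian $J^{-1}$.

The $M$-balanced vectors form a convex set in the coordinates $\log w$. Integrating along segments gives the upper bound. Differentiating at an interior point gives the lower bound.

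For the last claim, take $\alpha_j=1$ and $b_{ij}=\mu_{ij}\mu_i^{-1/p}$. ∎

**Proof of Theorem 3.** The lower bounds are proved in Example 3. For the upper bounds, let $\|Jf\|_\infty\le1$. We must bound $\|f\|_\infty$.

Put $\pi_j=w_j/\sum_kw_k\ge1/M$. Choose a pair $(j,k)$ with probability $\pi_jQ_{jk}$, and let $\xi=f_j$, $\zeta=f_k$. The pair $(\xi,\zeta)$ is exchangeable. For all real functions $\psi$ and $\chi$,

$$\mathbb E\big[(\xi+(s-1)\zeta)\psi(\xi)\big]\le\mathbb E|\psi(\xi)|,\qquad\mathbb E[\chi(\xi)\chi(\zeta)]\ge0.\tag{18}$$

The first inequality follows from $\|Jf\|_\infty\le1$, and the second from positive semidefiniteness. Testing against a power of $f$ is a standard device for Markov operators; see [14]. We combine it with the second inequality in (18).

*The case $p>2$.* The usual contraction estimate gives $1\ge(2-s)\|f\|_\infty$, and $1/(2-s)=(p-1)/(p-2)$.

*The case $p<2$.* Fix $0<\omega<\omega_p$. Put $\kappa=\kappa(\omega)$, $\nu=2/(1-\omega)$, and

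$$\psi(\xi)=\operatorname{sgn}(\xi)|\xi|^{\nu-1},\qquad\chi(\xi)=\operatorname{sgn}(\xi)|\xi|^{\nu/2}.$$

We claim that for all real $\xi,\zeta$,

$$\frac{\zeta\psi(\xi)+\xi\psi(\zeta)}2+\kappa\,\frac{|\xi|^\nu+|\zeta|^\nu}2\ge(1+\kappa)\chi(\xi)\chi(\zeta).\tag{19}$$

This is clear if $\xi\zeta=0$. Otherwise write $|\xi/\zeta|^{\nu/2}=e^{2t}$ and $\sigma=\operatorname{sgn}(\xi\zeta)$. After division by $|\xi\zeta|^{\nu/2}$, (19) becomes

$$\sigma\cosh(2\omega t)+\kappa\cosh(2t)\ge\sigma(1+\kappa).$$

For $\sigma=1$ this is immediate. For $\sigma=-1$ it is $\kappa\cosh^2t\ge\sinh^2(\omega t)$, which holds by the definition of $\kappa$.

Taking expectations in (19) and using the second part of (18) gives $\mathbb E[\zeta\psi(\xi)]\ge-\kappa\,\mathbb E|\xi|^\nu$. The first part of (18) now yields

$$\Big(1-\frac{\kappa}{p-1}\Big)\mathbb E|\xi|^\nu\le\mathbb E|\xi|^{\nu-1}\le\big(\mathbb E|\xi|^\nu\big)^{1-1/\nu}.$$

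Since $\kappa<p-1$ and $\mathbb E|\xi|^\nu\ge\|f\|_\infty^\nu/M$, we obtain

$$\|f\|_\infty\le\Big(1-\frac{\kappa}{p-1}\Big)^{-1}M^{(1-\omega)/2}.$$

As $\omega<\omega_p$ was arbitrary, this is the required bound.

*The case $p=2$.* Fix $0<\epsilon<1$, and let $\lambda$ be so large that $(1+2\epsilon)\tanh(\lambda/2)\ge1+\epsilon$. With the convention $\operatorname{sgn}0=1$, put

$$\psi(\xi)=\operatorname{sgn}(\xi)e^{\lambda|\xi|},\qquad\chi(\xi)=\operatorname{sgn}(\xi)\sqrt{|\xi|}\,e^{\lambda|\xi|/2},$$

$$T=\tfrac12(\xi+\zeta)\big(\psi(\xi)+\psi(\zeta)\big)-\chi(\xi)\chi(\zeta).$$

Let $x$ and $y$ be the larger and the smaller of $|\xi|,|\zeta|$. Put $A=(e^{\lambda x}+e^{\lambda y})/2$ and $Z=\mathbb EA=\mathbb Ee^{\lambda|\xi|}$. By (18) and exchangeability, $\mathbb ET\le Z$.

If the signs of $\xi$ and $\zeta$ agree, the arithmetic–geometric mean inequality gives

$$T=(x+y)A-\sqrt{xy}\,e^{\lambda(x+y)/2}\ge xA/2.\tag{20}$$

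If the signs differ, then with $\delta=x-y$,

$$T=A\left(\delta\tanh\frac{\lambda\delta}2+\frac{\sqrt{xy}}{\cosh(\lambda\delta/2)}\right).\tag{21}$$

In both cases $T\ge0$.

Let $x_0=4+2e^{\lambda(1+2\epsilon)/2}$. We claim that $x\ge x_0$ implies $T\ge(1+\epsilon)A$. This is clear in (20). In (21), if $\delta\ge1+2\epsilon$, the first term in the bracket is at least $1+\epsilon$. If $\delta<1+2\epsilon$, then $\sqrt{xy}\ge y\ge2e^{\lambda(1+2\epsilon)/2}$, so the second term is at least $2$.

When $x<x_0$ we have $A\le e^{\lambda x_0}$. Hence $T\ge(1+\epsilon)(A-e^{\lambda x_0})$ in every case. Taking expectations gives $\epsilon Z\le2e^{\lambda x_0}$. Since $Z\ge e^{\lambda\|f\|_\infty}/M$,

$$\|f\|_\infty\le x_0+\frac{\log(2M/\epsilon)}{\lambda}.$$

For large $M$, choose $\lambda=2\log\log M/(1+3\epsilon)$. Then

$$x_0=4+2(\log M)^{(1+2\epsilon)/(1+3\epsilon)}=o\Big(\frac{\log M}{\log\log M}\Big).$$

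Thus $\|f\|_\infty\le(1+3\epsilon+o(1))\log M/(2\log\log M)$, and $\epsilon$ is arbitrary. ∎

**Remark 2.** *For $p=2$, the upper bound holds for the system $\sum_kD_{jk}\alpha_j\alpha_k=w_j$ with any nonnegative positive semidefinite $D$ having positive diagonal. In particular, it holds for matrix windows. Indeed, Lemma 1's uniqueness argument applies with $\frac12\alpha^{\mathsf T}D\alpha$ as the first term of (5), and $Q_{jk}=\alpha_jD_{jk}\alpha_k/w_j$ has all the properties used above.*

**Examples**

*Example 1.* The first bound in (7) has the correct order. Let $m=1$, $n\ge3$, and start uniformly. By (9), $c_i^k$ is proportional to $a_{i1}^{(s-1)k}$. Given $k$, take $a_{11}=1$ and $a_{i1}=e^{-\tau}$ for $i>1$, where $\tau=(p-1)\log(n-1)/k$. Then $c_1^k=1/2$, and

$$\ell^*-\ell(c^k)=-\log\frac{1+e^{-\tau}}2=\frac\tau2+O(\tau^2).$$

The computations in [1] suggested that $P_k$ increases. This is false in general. For $p=2$, $m=1$, window values $(2,1,1,1,1)$ and the uniform start, $P_0^2=9/10$ and $P_1^2=8/9$.

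*Example 2.* Let $n=1$, $m=2$, $B_1=B_2=1$ and $w_1=w_2=1/2$. Then $L^*=0$ and $\Lambda(\alpha)=\log\cosh\tau$, where $\tau=\frac12\log(\alpha_1/\alpha_2)$. The update (11) replaces $\tau$ by $\tau/p$. As $\tau\to\infty$, the ratio of successive errors tends to $1/p$. So (12) is sharp.

*Example 3.* We prove the lower bounds in Theorem 3. Fix $\beta>1$, and let $N$ be the largest integer with $\sum_{j=0}^N\beta^{2j}<M$. Use observations $j=0,\dots,N$ and windows $i=0,\dots,N+1$, with

$$\mu_{jj}=\beta^{2j},\qquad\mu_{j+1,j}=\beta^{2j+1},$$

and all other entries zero. Then $w_j=(1+\beta)\beta^{2j}$. By Lemma 3, $K_p(M)\ge\|f\|_\infty/\|Jf\|_\infty$ for every $f\ne0$. Formula (17) gives

$$(Qf)_j=\frac{f_{j-1}+2\beta f_j+\beta^2f_{j+1}}{(1+\beta)^2},\tag{22}$$

where $f_{-1}$ is read as $f_0$, and $f_{N+1}$ as $f_N$.

For $p\ge2$, take $\beta=\lceil\log M\rceil$. Then $N\sim\log M/(2\log\log M)$ and $N/\beta\to0$. Let $f_j=(-1)^j(N-j)$, so that $\|f\|_\infty=N$. Adjacent values sum to $\pm1$, the last value is zero, and $Q_{jj}\le2/\beta$ for $j<N$. Hence

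$$|((I+Q)f)_j|=\Big|\sum_kQ_{jk}(f_j+f_k)\Big|\le1+\frac{4N}\beta=1+o(1).$$

Since $J=(2-s)I+(s-1)(I+Q)$ and $1<s\le2$, we have $\|Jf\|_\infty\le(2-s)N+1+o(1)$. This gives the lower bounds for $p>2$ and for $p=2$.

For $p<2$, let $t$ attain the maximum that defines $\kappa(\omega_p)$, and take $\beta=e^{2t}$. Define an infinite sequence by $f_{-1}=f_0=1$ and

$$f_{j-1}+2\beta f_j+\beta^2f_{j+1}=-(p-1)(1+\beta)^2f_j,\qquad j\ge0.\tag{23}$$

The sequence $(-z)^j$ satisfies this recurrence exactly when $(\beta z-1)^2=(p-1)z(1+\beta)^2$. Since $\sinh^2(\omega_pt)=(p-1)\cosh^2t$, the two roots are $z=\beta^{-1\pm\omega_p}$. Therefore $|f_j|=O(\beta^{-(1-\omega_p)j})$, with a constant depending only on $p$.

Restrict $f$ to $0,\dots,N$. By (22) and (23), $(Jf)_j=0$ for $j<N$, and $(Jf)_N=O(\beta^{-(1-\omega_p)N})$. Also $f_0=1$, and $\beta^{2N}$ is at least a constant multiple of $M$. It follows that $K_p(M)\ge c_pM^{(1-\omega_p)/2}$ for some $c_p>0$ and all large $M$. This completes the proof of Theorem 3.

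**Discussion and conclusion**

The sphere problem of [1] can be solved at a rate that depends only on the exponent $p$, whether or not the windows commute. Together with the result of [4] for orders above one, Corollary 1 gives a linearly convergent method for the Petz–Augustin mean of every order in $(0,1)\cup(1,\infty)$.

The Euclidean sphere is the critical case for componentwise accuracy. By Theorem 3, the condition number is bounded in $M$ exactly when $p>2$. This accounts for the threshold met by contraction arguments in the maximum norm of logarithms. Inequality (14) concerns objective values, and it holds on both sides of that threshold.

The results have two limits. Theorem 1 concerns scalar windows and assumes that Step (ii) is solved exactly. It answers the question of [1], but its rate for $p=2$ equals the known rate of EM, so it does not give a faster method on the simplex. Also, for $p<2$ we have determined the stability exponent only for scalar windows. We leave its value for noncommuting windows open.
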